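# The Exact Cost of Searching for Approximate Nearest Neighbors in Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many bits of a query must be sent to a data structure in order to find a $c$-approximate nearest neighbor among $n$ points of the $d$-dimensional Hamming cube, when the search is limited to $k$ rounds of probes. We determine the answer, including its leading constant, for every fixed $c>1$ and $k\ge1$. If the addresses probed in round $j$ have total length $\ell_j\log n$, and the table is at least a large polynomial in $n$, then the threshold for searching with vanishing error is
$$k!\,\ell_1\ell_2\cdots\ell_k=\frac{\log d}{\log\big(c^2/(2c-1)\big)}.$$
For one round we also determine the best success probability below the threshold. The lower bounds hold in the cell-probe model, and the matching search algorithms run in time nearly linear in the dimension.

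# 1 Introduction

**Motivation.** The data structure of Kushilevitz, Ostrovsky and Rabani [11] keeps separate tables for each possible distance. A table is addressed by a *trace* of the query, a string of $O(\log n)$ random parities, and the right distance is found by binary search. Suppose that we do without the binary search. How long must a single trace be, if it is to lead to an approximate nearest neighbor at every distance? And exactly how much does each further round of interaction save? Both questions turn out to have closed-form answers.

**The problem.** A database is a set of at most $n$ points in $\{0,1\}^d$. Given a query $q$, the search must return a database point whose Hamming distance from $q$ is at most $c$ times the minimum.

An $(s;t_1,\dots,t_k)$-*scheme* stores the database in a table of $n^s$ cells and searches it in $k$ rounds, as in [12]. We number the rounds backwards, so round $k$ comes first and round 1 last. In round $j$ the search probes $t_j\ge1$ cells, whose addresses depend on the query and on the cells read in earlier rounds. These addresses have $\ell_j\log n$ bits in total, where $\ell_j=st_j$. The table and the search share random coins (Section 5 removes this assumption). The *error* of a scheme is its failure probability on the worst database and query.

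Throughout, $c>1$ and $k$ are constants, $n\to\infty$, and $(\log n)^{\omega(1)}\le d\le n^{o(1)}$. The numbers $s$ and $t_j$ may depend on $n$. We put
$$\rho=\frac{c^2}{2c-1},\qquad m=\log_\rho d .$$
For $c=1+\epsilon$ with $\epsilon$ small, $m$ is about $\epsilon^{-2}\ln d$.

**Our results.** For every $\eta>0$ there is a constant $s_0$ such that the following hold for all $s\ge s_0$.

- If $k!\,\ell_1\cdots\ell_k\ge(1+\eta)m$, there is a scheme with cells of $O(d)$ bits and error $n^{-\Omega(1)}$ (Theorem 8).
- If $k!\,\ell_1\cdots\ell_k\le(1-\eta)m$, every scheme with cells of $n^{o(1)}$ bits has error bounded away from zero (Theorem 14).

So with vanishing error and a table of polynomial size $n^s$, the least total number of probes is
$$\frac ks\left(\frac{m}{k!}\right)^{1/k},$$
up to a factor that tends to 1 as $s$ grows. For one round we also handle every fixed error $\delta\in(0,1)$. In particular, the shortest single trace has
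$$(1-\delta+o(1))\,\frac{\log n\,\log d}{\log\big(c^2/(2c-1)\big)}$$
bits (Corollary 15). We do not determine the constant for $k\ge2$ with a fixed error such as $1/3$, nor for small $s$.

**Related work.** Polynomial space with fast approximate search was achieved in [8, 11]. Chakrabarti and Regev [6] proved that, with no limit on the rounds, $\Theta(\log\log d/\log\log\log d)$ probes are necessary and sufficient.

The closest work to ours is that of Liu, Pan and Yin [12]. For $k$ rounds they proved the bounds $\Omega(\frac1k(\log d)^{1/k})$ and $O(k(\log d)^{1/k})$, with the approximation factor and the space exponent hidden in the constants. For fixed $k$, our results replace the factors $1/k$ and $k$ by $k/(k!)^{1/k}$, which lies between 1 and $e$. They also give the dependence on $c$, on $s$, and on the division of the probes among the rounds.

For a single distance, Andoni, Indyk and Pătraşcu [2] showed that $\Omega(\epsilon^{-2}\log n)$ address bits are needed. Space lower bounds for random instances appear in [14, 3]. These bounds do not grow with $d$.

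**Our methods.** The number $\rho$ comes from the last round. There the trace is an ordinary random projection [10], recorded modulo a large number as in coding with side information [18]. The saving is in how it is decoded. We use the decomposition into dense clusters and a pseudo-random remainder due to Andoni and Razenshteyn [4] (see also [3]), and we compare angles, which do not depend on the scale. For the lower bound we chain the random instances of [14, 3], using a known comparison between noise and erasures [16, 15].

The factor $k!$ comes from the earlier rounds. Short tests that shrink the set of candidates were used in [5, 6]. We spread many short parity tests from [11] over the scales. This narrows the range of scales, and it also leaves fewer and fewer candidates toward the end of that range. The state of the search is therefore a descending staircase. The lower bound is a round elimination argument [13, 17, 6], with message compression as in [9, 6]. It loses no constant factor because its hard instances are staircases too. The place where a message carries little information is found by the covering argument of Riesz's rising sun lemma.

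**Notation.** Logarithms are binary unless a base is shown. We write $\|\cdot\|$ for the Euclidean norm, so that $\|x-y\|^2$ is the Hamming distance on the cube. The cosine of the angle between two vectors is $\cos(u,v)$. Entropy and mutual information are $\mathrm{Ent}(\cdot)$ and $I(\cdot\,;\cdot)$. Hidden constants may depend on $c,k,\eta$, except that those in $O(\eta)$ depend only on $k$.

# 2 Approximate Nearest Neighbors from a Single Trace

In this section $S\subset\mathbb R^d$ is a set of at most $N$ points, $x^*$ is a point of $S$ nearest to $q$, and $r=\|q-x^*\|$. We are promised that $1\le r^2\le\Delta$. We want to find $x\in S$ with $\|q-x\|^2\le cr^2$, knowing only a short trace of $q$. Here "with high probability" means with probability $1-N^{-\Omega(1)}$.

**Lemma 1** *Let $G$ be a $p\times d$ matrix of independent standard normal entries, and let $u,v$ be unit vectors.*

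1. *For $0<\gamma<1$, we have $|\langle Gu,Gv\rangle/p-\langle u,v\rangle|\le\gamma$ with probability $1-4e^{-\Omega(\gamma^2p)}$.*
2. *Let $0<\alpha<1$ and $\lambda>1-\alpha^2$. If $\gamma$ is small enough, $p$ is large enough, and $|\langle u,v\rangle|\le\gamma$, then $\Pr[\cos(Gu,Gv)\ge\alpha-2\gamma]\le\lambda^{p/2}$.*

**Proof :** The first claim is the usual chi-squared tail bound, applied to $u+v$ and $u-v$.

For the second, write $v=\langle u,v\rangle u+\sqrt{1-\langle u,v\rangle^2}\,v'$. Then $Gu$ and $Gv'$ are independent standard normal vectors. Except with probability $(O(\gamma^{1/4}))^p$, we have $\|Gu\|\le\gamma^{-1/4}\sqrt p$ and $\|Gv'\|\ge\gamma^{1/4}\sqrt p$. In that case the angle between $Gv$ and $Gv'$ is $O(\sqrt\gamma)$. Finally, the standard estimate for spherical caps gives $\Pr[\cos(Gu,Gv')\ge a]\le(1-a^2)^{(p-1)/2}$ for $0\le a\le1$. Take $a=\alpha-O(\sqrt\gamma)$. ■

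A *cluster* is a triple $(U,z,v)$ in which $U$ is a nonempty finite set, $v\le1$, and $\|x-z\|^2\le v$ for all $x\in U$. The next lemma is a simple form of the decomposition in [4].

**Lemma 2** *Let $0<\zeta,\tau<1$. A cluster $(U,z,v)$ can be partitioned in polynomial time into at most $2+(\zeta\tau)^{-1}\ln|U|$ clusters of squared radius $v-\zeta^2$, and a remainder $U^\circ$, such that:*

1. *every $x\in U^\circ$ has $\|x-z\|^2>v-\zeta^2$;*
2. *for every $u$ with $\|u\|\le2$, at most $2\tau|U^\circ|$ points $x\in U^\circ$ have $|\langle u,x-z\rangle|>3\sqrt\zeta$.*

**Proof :** Translate so that $z=0$. First remove, as one cluster, the points that violate the first condition. Call remaining points $x,x'$ (possibly equal) *partners* if $\langle x,x'\rangle\ge\zeta$. As long as some $x$ has at least a $\zeta\tau$ fraction of the remaining points as partners, remove these partners. They form a cluster around $\zeta x$, since $\|x'-\zeta x\|^2\le v-2\zeta^2+\zeta^2$. The bound on the number of clusters follows.

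Let $T=\{x\in U^\circ:\langle u,x\rangle>3\sqrt\zeta\}$, and suppose it is nonempty. Its mean has squared norm more than $2\zeta$, so some $x\in T$ has average inner product at least $2\zeta$ with the points of $T$. Inner products are at most 1, so $x$ has at least $\zeta|T|$ partners. Hence $|T|\le\tau|U^\circ|$. The same applies to $-u$. ■

**The trace.** Fix $0<\eta<1/3$. Since $1-(1-1/c)^2=1/\rho$, we can choose $1<c_1<c$ such that $\alpha=1-1/c_1$ satisfies
$$1-\alpha^2<\lambda:=\rho^{-(1-\eta)}.$$
Let $c_2=(c_1+c)/2$. We choose constants $\gamma,R,\zeta,\xi,K,P_0$ in this order. Each Greek one is sufficiently small, and each Latin one sufficiently large, in terms of those before it. Put $\tau=N^{-1/K}$ and $P=P_0\sqrt\Delta$.

Draw independent standard normal matrices $G_0,G',G''$ with $p_0=\lceil\eta\log_\rho N\rceil$ rows each, and $G_1,\dots,G_{K+1}$ with
$$p=\lceil2(1+3\eta)K^{-1}\log_\rho N\rceil$$
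rows each. Note that $\lambda^{p/2}\le\tau^{1+\eta}$. For every row $g$, the trace records $\langle g,q\rangle$ modulo $P$, to within $\xi$. There are $(2+O(\eta))\log_\rho N$ rows, and each takes $\frac12\log\Delta+O(1)$ bits.

## 2.1 The Decoding Algorithm

We first pick the point $x_0\in S$ for which $G_0x_0$ is closest to the recorded value of $G_0q$, in the torus $(\mathbb R/P\mathbb Z)^{p_0}$. For every other row $g$, we lift the recorded value to the real representative closest to $\langle g,x_0\rangle$. This gives an estimate $\hat y_G$ of $Gq$ for each matrix $G\ne G_0$.

**Lemma 3** *With high probability $\|q-x_0\|\le Rr$, and every matrix $G\neq G_0$, with $p'$ rows say, has $\|\hat y_G-Gq\|\le2\xi r\sqrt{p'}$.*

**Proof :** With high probability $\|G_0(q-x^*)\|\le2r\sqrt{p_0}$. Then $G_0x_0$ is within $4r\sqrt{p_0}$ of $G_0q$ in the torus. A ball of this radius has volume at most $(17r)^{p_0}$. If $\|q-x\|>Rr$, each coordinate of $G_0(q-x)$ modulo $P$ has density at most $1/(Rr)+1/P\le2/(Rr)$. So $G_0x$ falls in the ball with probability at most $(34/R)^{p_0}\le N^{-2}$. A union bound proves the first claim.

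For another row $g$, write $\langle g,q-x_0\rangle=\|q-x_0\|Z$ with $Z$ standard normal. If this number has absolute value below $P/4$, the lifted value errs by at most $\xi\le\xi r$. Otherwise it errs by at most $3|\langle g,q-x_0\rangle|$. So the squared error is at most
$$r^2\big(\xi^2+9R^2Z^2\cdot\mathbf 1[\,|Z|\ge P_0/4R\,]\big).$$
For large $P_0$ this has mean at most $2\xi^2r^2$. The rows are independent, and a Chernoff bound completes the proof. ■

Next we compute $L=3\|\hat y_{G'}-G'x_0\|/\sqrt{p_0}$. With high probability $2\|q-x_0\|\le L\le4\|q-x_0\|$. From now on we take $L$ as the unit of length. Then $\|x^*-x_0\|\le1$ and $1/(4R)\le r\le1/2$.

We now grow a tree of clusters, and a list of points. The root has level 0, center $x_0$ and $v=1$, and it contains the points of $S$ within distance 1 of $x_0$. A cluster $(U,z,v)$ of level $i\le K$ is processed as follows.

1. Apply Lemma 2. The resulting clusters are children of the same level $i$.
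2. If $U^\circ$ is nonempty, add a uniformly random point of it to the list.
3. Let $G=G_{i+1}$, and let $U'$ be the set of $x\in U^\circ$ with $\cos(\hat y_G-Gz,\,Gx-Gz)\ge\alpha-\gamma$. If $0<|U'|\le3\tau|U^\circ|$, then $(U',z,v)$ is a child of level $i+1$.

No cluster reaches level $K+1$, because $(3\tau)^{K+1}N<1$. We output the listed point $x$ that minimizes $\|\hat y_{G''}-G''x\|$.

**Lemma 4** *With high probability the list contains a point $x$ with $\|q-x\|^2\le c_2r^2$.*

**Proof :** Follow $x^*$ down the tree, and suppose that it reaches level $i\le K$. Each application of step 1 lowers $v$ by $\zeta^2$, so $x^*$ ends up in the remainder $U^\circ$ of some cluster $(U,z,v)$ of level $i$. This cluster is independent of $G=G_{i+1}$, and $\|q-z\|\le2$. Call $x\in U^\circ$ *typical* if $|\langle q-z,x-z\rangle|\le3\sqrt\zeta$. By Lemma 2, all but a $2\tau$ fraction of $U^\circ$ is typical. Put $a=\|q-z\|^2+\|x^*-z\|^2$.

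Suppose first that $a\le c_1r^2$. Every typical $x$ then has
$$\|q-x\|^2\le a+\zeta^2+6\sqrt\zeta\le c_2r^2,$$
because $r\ge1/(4R)$ and $\zeta$ is small. So step 2 lists a suitable point with high probability.

Suppose now that $a>c_1r^2$. Then
$$\langle q-z,x^*-z\rangle=\frac{a-r^2}2\ge\frac{\alpha a}2\ge\alpha\,\|q-z\|\,\|x^*-z\|.$$
This inner product is also at least $(c_1-1)r^2/2$. Both norms are at most 2, so both are bounded below in terms of $c_1$ and $R$. By the first condition of Lemma 2, so is $\|x-z\|$ for every $x\in U^\circ$. Since $\zeta$ is small, every typical $x$ has $|\cos(q-z,x-z)|\le\gamma$. Since $\xi$ is small, with high probability replacing $\hat y_G$ by $Gq$ changes each cosine in step 3 by at most $\gamma/2$.

The first part of Lemma 1 now gives $x^*\in U'$ with high probability. By the second part and Markov's inequality, with probability $1-\tau^\eta$ at most $\tau|U^\circ|$ typical points have $\cos(G(q-z),G(x-z))\ge\alpha-2\gamma$. So with high probability $|U'|\le3\tau|U^\circ|$, and $x^*$ reaches level $i+1$.

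As level $K+1$ is empty, with high probability the first case occurs at some level. ■

**Theorem 5** *For every $\eta>0$ there is a random trace of $\big((1+\eta)\log_\rho\Delta+O(1)\big)\log N$ bits, independent of $S$ and computed in $O(d\log N)$ arithmetic operations, with the following property. If $1\le r^2\le\Delta$, then from $S$ and the trace of $q$ one can find in polynomial time, with high probability, a point $x\in S$ with $\|q-x\|^2\le cr^2$.*

**Proof :** A path in the tree has at most $\zeta^{-2}$ edges from step 1 and at most $K$ from step 3. So the list has at most $N^{1/(K\zeta^2)+o(1)}$ points, and it is independent of $G''$. For large $K$, Lemmas 1 and 3 and a union bound show that $\|\hat y_{G''}-G''x\|/\sqrt{p_0}$ is within a factor $1\pm(\gamma+2\xi)$ of $\|q-x\|$, for every listed $x$. As $c_2<c$, Lemma 4 gives the claim. It remains to replace $\eta$ by a small multiple of itself. ■

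**Remark:** The usual decoder returns the nearest projected point. The union bound for that rule needs about $2\ln N/(\ln c-1+1/c)$ rows. As $c\to1$, this is twice the number used here.

# 3 Approximate Nearest Neighbors in $k$ Rounds

We return to the cube. Fix a small $\eta>0$ and large integers $A$ and $H$, and let $s_0$ be large in terms of these. Put $b=n^{1/H}$, $Y=\lceil\log_Ad\rceil$, and $r_y=A^{Y-y}$. Let $x^*$ be a nearest neighbor of $q$. The *scale* of $q$ is the largest $y^*\in\{0,\dots,Y\}$ with $\|q-x^*\|^2\le r_{y^*}$.

A $\beta$-test [11] is the parity of a random set of coordinates, each included independently with probability $\beta/2$. Two points at Hamming distance $D$ disagree on it with probability $\frac12(1-(1-\beta)^D)$.

A *filter at scale* $y\le Y$ consists of $T=\lceil(1+\eta)\log b\rceil$ independent $\beta$-tests with $\beta=1/(r_y\sqrt A)$. A point *passes* the filter if it disagrees with $q$ on at most $T/\sqrt A$ of these tests. A filter at a scale $y>Y$ has no tests, and no point passes it.

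**Lemma 6** *If $y\le y^*$, then $x^*$ passes a filter at scale $y$ with probability $1-n^{-\Omega(1)}$. If $y\ge y^*+2$ and $S$ is a fixed set of database points, then with probability $1-n^{-\Omega(1)}$ at most $|S|/b$ of them pass.*

**Proof :** In the first case a test disagrees with probability at most $1/(2\sqrt A)$, and a Chernoff bound applies. In the second case we may assume $y\le Y$. Every database point is then farther than $Ar_y$ from $q$, so a test disagrees with probability between $\frac12(1-e^{-\sqrt A})$ and $\frac12$. For large $A$, a point therefore passes with probability at most $b^{-1-\eta/2}$. Apply Markov's inequality. ■

Define
$$f_1(h)=h+1,\qquad f_j(h)=\sum_{h'=0}^{h+1}f_{j-1}(h'),\qquad Q_0=\frac1{\log_\rho A},\qquad Q_j=\frac{H\ell_j\,Q_{j-1}}{(1+\eta)^4}.$$
By induction, $f_j(h)\sim h^j/j!$ as $h\to\infty$. We assume that $(Y+1)f_k(H)\le Q_k$. Since $(Y+1)\log_\rho A\sim m$, this follows from $k!\,\ell_1\cdots\ell_k\ge(1+O(\eta))m$.

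## 3.1 The Search Algorithm

The state before round $j$ is a sequence of *steps* $(J,h,S)$. The $J$'s are consecutive intervals of scales, $h\ge0$ is an integer, and $S$ is a set of database points. We maintain three invariants.

1. One of the intervals contains $y^*$.
2. Every step has $|S|\le b^h$, and $x^*\in S$ whenever $\min J\le y^*$.
3. The sum of $|J|f_j(h)$ over the steps is at most $Q_j$.

Initially there is one step, with $J=\{0,\dots,Y\}$, $h=H$, and $S$ the whole database. Each round uses fresh filters.

In a round $j\ge2$ we treat each step $(J,h,S)$ as follows. Let $D=\lfloor Q_{j-1}/f_j(h)\rfloor$. Let $J_1,J_2,\dots$ be consecutive intervals of length $D$ starting at $\min J$. We call these *pieces*, and we place a filter at the first scale of each. Let $S(i,e)$ be the set of points of $S$ that pass the filters of $J_{i+1},\dots,J_{i+e}$. A piece $J_i$ that starts inside $J$ is *dying* if
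$$|S(i,e)|\le b^{h+1-e}\qquad\text{for }e=0,1,\dots,h+2 .$$
Among the dying pieces of all the steps, we select the piece $J_i$ that starts first. The new steps are
$$(J_{i+e},\ h+1-e,\ S(i,e)),\qquad e=0,1,\dots,h+1 .$$

**Lemma 7** *With probability $1-n^{-\Omega(1)}$, a dying piece exists and the new steps satisfy the invariants for round $j-1$.*

**Proof :** Take the step whose interval contains $y^*$, and its piece $J_{i^*}$ containing $y^*$. The filters of $J_{i^*+2},J_{i^*+3},\dots$ are at scales at least $y^*+2$. By Lemma 6 each of them shrinks the surviving set by a factor $b$, so $J_{i^*}$ is dying.

The selected piece $J_i$ therefore starts no later than $y^*$, and the set $S$ of its step contains $x^*$. By Lemma 6 and a union bound, $x^*$ passes all the filters at scales up to $y^*$. So $x^*\in S(i,e)$ whenever $\min J_{i+e}\le y^*$. This gives the second invariant. It also gives the first, because $S(i,h+2)$ is empty. The new sum in the third invariant is $Df_j(h)\le Q_{j-1}$. ■

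In round 1 we divide the scales of each step $(J,h,S)$ into subintervals, as specified below. To each subinterval $J'$ we apply Theorem 5, rescaled, with the set $S$, $N=b^{h+1}$ and $\Delta=A^{|J'|}$. We also look up $q$ itself in the database, using $2\lceil\log n\rceil$ uniformly random parities. The search returns the closest of the points obtained. If $q$ is in the database, the lookup finds it. Otherwise the subinterval containing $y^*$ yields a correct answer.

**The data structure.** There are always $O(1)$ steps. The search knows their intervals and heights. Their sets $S$ are determined by the database, the coins, and a *history* of $O(\log n)$ bits. For each earlier round, the history lists the selected piece and the values at $q$ of the $h+2$ filters that follow it. Every address starts with the round number, the probe number and the history. The $t_j$ addresses of round $j$ then have room for $t_j(s-O(1))\log n$ further bits.

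Consider a round $j\ge2$. As $s_0$ is large, $D\ge Q_{j-1}/((1+\eta)f_j(h))$. By the third invariant the round needs at most $(1+\eta)Q_j/Q_{j-1}+O(1)$ filters. Their values at $q$ take at most $(\ell_j/(1+\eta)+O(1))\log n$ bits. We distribute these values in order among the addresses, with an overlap of $H+k+2$ filters between consecutive addresses. They fit, because $s\ge s_0$. A cell stores the first dying piece among those whose next $h+2$ filters all appear in its address.

In round 1, a scale in a step of height $h$ costs $(1+\eta)(h+1)\log_\rho A\cdot\log b=O(\log n)$ bits. By the third invariant these costs add up to at most $\ell_1\log n/(1+\eta)^3$. We assign consecutive scales greedily to the addresses, and this defines the subintervals. An address gets $O(1)$ subintervals, so the additive terms of Theorem 5 and the lookup of $q$ cost it $O(\log n)$ bits. Again everything fits. A cell stores the $O(1)$ points decoded from its address.

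Rescaling $\eta$, we have proved the main result of this section.

**Theorem 8** *For every $\eta>0$ there is $s_0$ such that, if $s\ge s_0$ and $k!\,\ell_1\cdots\ell_k\ge(1+\eta)m$, there is an $(s;t_1,\dots,t_k)$-scheme with cells of $O(d)$ bits and error $n^{-\Omega(1)}$. Its table is built in time $n^{s+O(1)}$, and a search takes $O(d(\ell_1+\dots+\ell_k)\log n)$ arithmetic operations.*

# 4 The Lower Bound

We view a scheme as a protocol between Alice, who has the query, and Bob, who has the database. In round $j$ Alice sends one of at most $n^{\ell_j}$ messages, and Bob replies with at most $w$ bits. Below the threshold $t_j\le m$, so $w=n^{o(1)}$. We allow Bob to remember earlier messages. All $o(1)$ terms in this section are uniform over the protocols, prefixes, staircases and sets considered.

We need two known facts. The second appears in [16, 15].

**Lemma 9** *Let $Z_1,\dots,Z_r$ be i.i.d., and let $W$ be a $w$-bit function of them and of independent randomness. Let $\mathcal K$ be the law of $W$. Let $\Delta(z)$ be the total variation distance between $\mathcal K$ and the law of $W$ when a uniformly chosen $Z_i$ is set to $z$. Then $E[\Delta(Z_1)^2]\le w/r$.*

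**Proof :** By Pinsker's inequality and convexity, $E[\Delta(Z_1)^2]\le\frac1r\sum_iI(Z_i;W)$. By independence the sum is at most $\mathrm{Ent}(W)\le w$. ■

**Lemma 10** *Let $X$ be a random bit string, jointly distributed with $M$. Obtain $X'$ by flipping each bit of $X$ independently with probability $(1-\alpha)/2$. Obtain $X''$ by erasing each bit of $X$ independently with probability $1-\alpha^2$. Then $I(M;X')\le I(M;X'')$.*

**Proof :** For a single bit with an arbitrary distribution, the strong data processing inequality [1, 7] states that $I(M;X'_i)\le\alpha^2I(M;X_i)$. The right-hand side equals $I(M;X''_i)$. Replace $X'_i$ by $X''_i$ one coordinate at a time, each time applying this inequality conditionally on the other coordinates' outputs. ■

**Parameters.** Fix a small $\eta>0$ and $c'>c$. Put $\alpha=1-1/c'$ and $\rho'=1/(1-\alpha^2)$. Let $B_0$ be large in terms of $c$ and $c'$, and let $B$ be much larger. Divide the coordinates into blocks $1,\dots,Y$, where block $y$ has size
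$$\big\lceil(\rho')^{B+(B+B_0)(Y-y)}\log^2n\big\rceil$$
and $Y$ is as large as possible. Unused coordinates are always zero. Since $\log d=\omega(\log\log n)$, we can take $c'$ so close to $c$, and $B$ so large, that $BY\ge(1-\eta)m$. We write $x_{<y}$ for the restriction of $x$ to the blocks before $y$.

Let $H$ be a large integer and $b=\lfloor n^{1/(H+1)}\rfloor$. Let $s_0$ be large in terms of $\eta,B,H,k$. In this section we put
$$g_1(h)=h,\qquad g_j(h)=\sum_{h'=1}^{h-2}g_{j-1}(h'),$$
$$\Lambda_j=(\ell_j+2)\log_bn,\qquad Q_0=1/B,\qquad Q_j=(1+\eta)^3\Lambda_jQ_{j-1}.$$
Again $g_j(h)\sim h^j/j!$.

**Staircases.** A *step* is now a pair $(J,h)$, where $J$ is an interval of blocks and $1\le h\le H$. A *staircase* is a sequence of at most $H$ steps with consecutive intervals. The union of these intervals is its *window*. A staircase is *$j$-hard* if $\sum|J|g_j(h)\ge Q_j$.

The *1-slots* of a step $(J,h)$ are the pairs $(y,i)$ with $y\in J$ and $0\le i<B$.

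For $j\ge2$, a step with $g_j(h)=0$ has no $j$-slots. Otherwise, cut $J$ into consecutive pieces of length $D=\lceil Q_{j-1}/g_j(h)\rceil$, and discard what is left over. A *$j$-slot* is any run $J_1,\dots,J_{h-2}$ of consecutive pieces. We regard it as the staircase with steps $(J_a,h-1-a)$. This staircase is $(j-1)$-hard, because $Dg_j(h)\ge Q_{j-1}$.

Since $s_0$ is large, $D\le(1+\eta)Q_{j-1}/g_j(h)$. So for $j\ge2$, the number $N$ of $j$-slots in a $j$-hard staircase satisfies
$$N\ge\frac{Q_j}{(1+\eta)Q_{j-1}}-H^2\ge(1+\eta)\Lambda_j.\tag{1}$$

**The database.** Let $p$ be a prefix, made of whole blocks, that ends before $J$. A random *$j$-node* over the step $(J,h)$ with prefix $p$ is generated as follows. First draw a uniformly random string $\pi$ extending $p$.

- If $j=1$, then for each slot $(y,i)$ draw a subset $E$ of block $y$, including each coordinate independently with probability $(\rho')^{-i}$. Draw $b^h$ independent points for this slot. Each is obtained from $\pi$ by redrawing uniformly the bits in $E$ and in the blocks after $y$.
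- If $j\ge2$, take each slot $J_1,\dots,J_{h-2}$, starting at block $y$ say. For each $a$, draw $b^{a+1}$ independent $(j-1)$-nodes over $(J_a,h-1-a)$ with prefix $\pi_{<y}$. These are the *children* of the node.

A node records its step and all its random choices. By induction it contains at most $b^h(BYH)^j\le n$ points.

**The game.** Let $\mathcal S$ be a $j$-hard staircase with window $[u,v)$, and let $p$ be a string on the blocks before $u$. In the game $\Gamma_j(\mathcal S,p)$ we choose a $j$-slot $\sigma$ of $\mathcal S$. For $j\ge2$ the choice is uniform. For $j=1$ the probability of a slot is proportional to the height of its step. Bob receives a random $j$-node with prefix $p$ over the step of $\sigma$. A point $x^*$ and a query $q$ are then chosen as follows.

- If $j=1$ and $\sigma=(y,i)$, then $x^*$ is a random one of the $b^h$ points of $\sigma$. We obtain $q$ from $x^*$ by flipping each bit in $E$ with probability $1/(2c')$, and redrawing the blocks after $y$.
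- If $j\ge2$ and $\sigma$ starts at block $y$, we continue with the game $\Gamma_{j-1}(\sigma,\pi_{<y})$. Once that game has chosen its slot, and hence a step of $\sigma$, we take as its node a uniformly chosen child belonging to $\sigma$ and to that step.

Alice receives $q_{<v}$. She *fails* if she does not output $x^*$.

Two properties follow by induction. The query is a uniformly random extension of $p$, independent of the chosen slots. Also, given the slots, the bits of $q$ after the chosen step are independent of everything else.

**Lemma 11** *With probability $1-o(1)$, the point $x^*$ is the only $c$-approximate nearest neighbor of $q$ among the points of Bob's node.*

**Proof :** Let $(y,i)$ be the final slot and $E$ its set. The expected size of $E$ is at least $\log^2n$. The blocks after $y$ have total size $O((\rho')^{-B_0})$ times this expectation. So with probability $1-o(1)$,
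$$\|q-x^*\|^2\le\Big(\frac1{2c'}+O((\rho')^{-B_0})+o(1)\Big)|E|.$$
The restriction of $q$ to $E$ is uniform and independent of all the other points. By a Chernoff bound, with probability $1-o(1)$ they are all at distance at least $(\frac12-o(1))|E|$ from $q$. The lemma follows, since $c'>c$ and $B_0$ is large. ■

## 4.1 Eliminating the Rounds

A *$j$-protocol* is a deterministic protocol with rounds $j,\dots,1$ and replies of at most $w$ bits. Alice's first message may take $n^{\ell_j+2}=b^{\Lambda_j}$ values. Her message in a later round $i$ may take $n^{\ell_i}$ values. For a set $\mathcal G$ of inputs of Alice, we also write $\mathcal G$ for the event that her input lies in it.

**Lemma 12** *Let $\mathcal S$ be any staircase, and let $V=B\sum|J|h$, summed over its steps. For every 1-protocol for $\Gamma_1(\mathcal S,p)$ and every set $\mathcal G$,*
$$\Pr[\mathcal G\text{ and success}]\le\frac{\Lambda_1}V\Pr[\mathcal G]+o(1).$$

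**Proof :** The definition of $\Gamma_1$ makes sense without hardness. Let $M$ be Alice's message if her input is in $\mathcal G$, and a special symbol otherwise. Then $\mathrm{Ent}(M)\le1+\Pr[\mathcal G]\Lambda_1\log b$.

Fix the slot $(y,i)$, in a step of height $h$. Let $\theta_{y,i}$ be the conditional probability of $\mathcal G$ and success. Let $z$ consist of $E$, $q_{<y}$, and the bits of $q$ in block $y$ outside $E$. Put $F_y(i)=\mathrm{Ent}(M\mid z)$. This definition makes sense for $i=B$ too.

Given $z$, the point $x^*$ is a noisy copy of $q$ on $E$, followed by independent bits. Erasing each bit of $E$ with probability $1-\alpha^2=1/\rho'$ produces the erasure pattern of index $i+1$. So Lemma 10 gives
$$I(M;x^*\mid z)\le F_y(i)-F_y(i+1).\tag{2}$$

Given $z$, the $b^h$ points of the slot are i.i.d. The rest of the node is independent of them and of $q$. Apply Lemma 9 to Bob's reply to a fixed message $\mu$, and call the resulting law and function $\mathcal K_\mu$ and $\Delta_\mu$. For the special symbol put $\Delta_\mu=0$.

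If the reply were drawn from $\mathcal K_M$, it would be independent of $x^*$ given $z$ and $q$. Alice would then output $x^*$ with probability at most $(1-1/(2c'))^{|E|}$, whose expectation is $o(1)$. Hence $E[\Delta_M(x^*)]\ge\theta_{y,i}-o(1)$. The event $\Delta_M(x^*)\ge1/\log n$ therefore has probability $p_1\ge\theta_{y,i}-o(1)$.

If $M$ and $x^*$ were independent given $z$, then by Lemma 9 the same event would have probability at most $p_0=wb^{-h}\log^2n$. By data processing for relative entropy,
$$I(M;x^*\mid z)\ge p_1\log(1/p_0)-1\ge(\theta_{y,i}-o(1))\,h\log b.\tag{3}$$

We have $F_y(0)=\mathrm{Ent}(M\mid q_{<y})$ and $F_y(B)\ge\mathrm{Ent}(M\mid q_{<y+1})$. So the right-hand sides of (2), summed over all the slots, add up to at most $\mathrm{Ent}(M)$. Slot $(y,i)$ has probability $h/V$. Sum (3) over the slots and divide by $V\log b$. ■

**Lemma 13** *Let $\mathcal S$ be $j$-hard. For every $j$-protocol for $\Gamma_j(\mathcal S,p)$ and every set $\mathcal G$,*
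$$\Pr[\mathcal G\text{ and failure}]\ge(\eta/2)^j\Pr[\mathcal G]-o(1).$$

**Proof :** For $j=1$ this follows from Lemma 12, since $V\ge(1+\eta)^3\Lambda_1$. Let $j\ge2$, let $[u,v)$ be the window, and let $M=M(q)$ be Alice's first message. We find many slots about which $M$ says little, show that on these slots the first reply is useless, and then remove the round.

*Good slots.* For $u\le y\le v$, let $\varphi_y$ be the probability that a uniformly random extension of $q_{<y}$ produces the message $M(q)$. Then $\varphi_v=1$. Summing over the messages gives $E[1/\varphi_u]\le b^{\Lambda_j}$, and $E[\varphi_y/\varphi_{y'}]\le1$ for $y\le y'$. Put $T=\log^3n$. Since $Y=O(\log n)$, Markov's inequality shows that with probability $1-o(1)$,
$$1/\varphi_u\le Tb^{\Lambda_j},\qquad\text{and}\qquad\varphi_{y'}/\varphi_y\ge1/T\ \text{ for all }y\le y'.\tag{4}$$

Consider a slot that starts at block $y$ and has $h-2$ pieces of length $D$. Call it *good* for $q$ if
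$$\varphi_{y+aD}\le b^a\varphi_y\qquad\text{for }a=1,\dots,h-2,$$
and *bad* otherwise. Take the leftmost bad slot, and an interval $[y,y+aD)$ on which this condition fails. At most $a$ slots start in that interval. Discard them and repeat.

This produces at most $N$ disjoint intervals, across which $\varphi$ grows in total by a factor of at least $b^{N'}$, where $N'$ is the number of bad slots. Under (4), each of the at most $N+1$ gaps loses a factor of at most $T$. Hence
$$N'\le\Lambda_j+(N+2)\log_bT=\Lambda_j+o(N).$$
The chosen slot $\sigma$ is uniform and independent of $q$. Let $\mathcal E$ be the event that $\mathcal G$ holds and $\sigma$ is good. By (1),
$$\Pr[\mathcal E]\ge(\eta/2)\Pr[\mathcal G]-o(1).\tag{5}$$

*The first reply.* Condition on $\sigma$, which starts at block $y$, and on the string $\pi$ of Bob's node. Now $q$ is a uniformly random extension of $\pi_{<y}$. Let $P$ be the law of $M$, so that $\varphi_y=P(M)$. Let $\mathcal K_\mu$ be the law of Bob's reply to a fixed message $\mu$.

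Condition further on the chosen step $a$ of $\sigma$. This changes neither $P$ nor $\mathcal K_\mu$. Let $Z$ be the chosen child. Apply Lemma 9 to the $b^{a+1}$ children from which $Z$ is chosen, and call the resulting function $\Delta_\mu$. Given $q_{<y+aD}$, the rest of $q$ is uniform and independent of $Z$. So the definition of a good slot gives
$$\Pr[M=\mu,\ Z=z,\ \sigma\text{ good}]\le b^aP(\mu)\Pr[Z=z].$$
Consequently
$$E\big[\mathbf 1[\sigma\text{ good}]\cdot\Delta_M(Z)^2\big]\le b^a\cdot\frac{w}{b^{a+1}}=o(1).$$

Consider a modified experiment, in which the first reply is drawn from $\mathcal K_M$. Bob's node is then drawn from its conditional law, given that its chosen child is $Z$ and that it makes this reply to $M$. (If that is impossible, the node is arbitrary.) The protocol continues from there. The two experiments differ only in the conditional law of the first reply, and there by $\Delta_M(Z)$ in total variation. So the probability of $\mathcal E$ and failure changes by $o(1)$.

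*Removing the round.* Keep $\sigma$ and $\pi$ fixed, but not $a$. We use the modified experiment to play $\Gamma_{j-1}(\sigma,\pi_{<y})$. In this game Bob holds $Z$, and Alice holds the prefix $x$ of $q$ up to the end of $\sigma$.

Let $P_x$ be the law of $M$ given $x$. Call $\mu$ *admissible* if $P_x(\mu)\le nP(\mu)$, and let $\theta$ be the $P_x$-probability of the admissible messages. If $\sigma$ is good then $M$ is admissible, because $b^{h-2}\le n$.

The players share independent samples $\mu_1,\dots,\mu_{n^2}$ from $P$, and a sample $W_\mu$ from each $\mathcal K_\mu$. With probability $1-\theta$ Alice gives up. Otherwise she scans the $\mu_i$, accepting an admissible one with probability $P_x(\mu_i)/(nP(\mu_i))$, and stops at the first acceptance. Each trial accepts with probability $\theta/n$. So the probability that she scans and accepts nothing is at most $\theta e^{-\theta n}\le1/n$, and in that case too she gives up. The accepted message has law $P_x$ conditioned on admissibility. Alice extends $x$ to a uniformly random input of the original game that produces this message.

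She now takes $W_{\mu_i}$ as the first reply, and sends $i$ together with her second message. This takes at most $n^{\ell_{j-1}+2}$ values. Bob learns $\mu_i$ and $W_{\mu_i}$, and he knows $a$ from $Z$. So he can draw the node as in the modified experiment, and both players continue. On the event that $M$ is admissible, this reproduces the modified experiment up to a loss of probability $1/n$.

Fixing all the coins gives a $(j-1)$-protocol. Let $\mathcal G'$ be the set of inputs $x$ on which Alice does not give up and $\mathcal E$ holds for her extension. Apply the induction hypothesis to $\mathcal G'$, and average over the coins, $\sigma$ and $\pi$. We get
$$\Pr[\mathcal E\text{ and failure}]\ge(\eta/2)^{j-1}\Pr[\mathcal E]-o(1).$$
Together with (5), this proves the lemma. ■

**Theorem 14** *For every $\eta>0$ there are $s_0$ and $\delta_0>0$ such that, if $s\ge s_0$ and $k!\,\ell_1\cdots\ell_k\le(1-\eta)m$, every $(s;t_1,\dots,t_k)$-scheme with cells of $n^{o(1)}$ bits has error at least $\delta_0$ for large $n$.*

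**Proof :** Let $\mathcal S$ consist of the single step $(\{1,\dots,Y\},H)$. For large $H$ and $s_0$ we have $g_k(H)\ge(1-\eta)(H+1)^k/k!$ and $\Lambda_j\le(1+\eta)(H+1)\ell_j$. So $\mathcal S$ is $k$-hard whenever
$$k!\,\ell_1\cdots\ell_k\le(1-\eta)^2(1+\eta)^{-4k}m .$$
Run the scheme on the game $\Gamma_k(\mathcal S,\emptyset)$, with the points of Bob's node as the database. Every choice of the coins gives a $k$-protocol. By Lemma 13, with $\mathcal G$ the set of all queries, it misses $x^*$ with probability at least $(\eta/2)^k-o(1)$. By Lemma 11, the error of the scheme is at least $(\eta/2)^k-o(1)$ too. Rescaling $\eta$ completes the proof. ■

# 5 Extensions

**One round with any error:** For $k=1$ the success probability grows linearly up to the threshold.

**Corollary 15** *For every $\eta>0$, every $s\ge s_0(\eta)$ and large $n$, the best success probability of a one-round scheme with $t$ probes, $n^s$ cells and $d^{O(1)}$ bits per cell is within $\eta$ of $\min\{1,ts/m\}$.*

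**Proof :** Apply Lemmas 11 and 12 to the single step $(\{1,\dots,Y\},H)$. They bound the success probability by $\Lambda_1/(BYH)+o(1)\le(1+O(\eta))ts/m+o(1)$.

Conversely, the last round of Section 3, run on the whole database, has room for a fraction $\min\{1,(1-O(\eta))ts/m\}-o(1)$ of the scales. Let it serve a uniformly random cyclic interval of that length. Every query then has its scale served with that probability. Rescale $\eta$. ■

**Structures that are good for every query:** The guarantee in [11] is stronger than the one we have used. Once the structure is built, every query succeeds with high probability over the coins of the search alone. The same guarantee is available here, at no cost in the leading constant.

Fix $\delta>0$. Draw $O(dn/\delta^2)$ independent copies of the coins of Theorem 8, and build a table for each. By a Chernoff bound and a union bound over the at most $2^{d(n+1)}$ pairs of a database and a query, with high probability every pair is answered wrongly by at most a $\delta$ fraction of the copies. The search picks one copy at random. This raises $s$ by at most 2.

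**Generalized Hamming metric:** Theorems 8 and 14 give the same threshold for strings of length $d$ over any fixed alphabet with at least two letters. The lower bound applies because this space contains the cube. For the upper bound, replace each letter by its indicator vector, as in [11]. This doubles all distances and changes $m$ by $O(1)$.

# References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 4:925–939, 1976.

[2] A. Andoni, P. Indyk, and M. Pătraşcu. On the optimality of the dimensionality reduction method. In *Proc. of 47th FOCS*, 2006.

[3] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *Proc. of 28th SODA*, 2017.

[4] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In *Proc. of 47th STOC*, 2015.

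[5] P. Beame and F. Fich. Optimal bounds for the predecessor problem and related problems. *J. Comput. Syst. Sci.*, 65:38–72, 2002.

[6] A. Chakrabarti and O. Regev. An optimal randomized cell probe lower bound for approximate nearest neighbor searching. *SIAM J. Comput.*, 39:1919–1940, 2010.

[7] W. Evans and L. Schulman. Signal propagation and noisy circuits. *IEEE Trans. Inform. Theory*, 45:2367–2373, 1999.

[8] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *Proc. of 30th STOC*, 1998.

[9] R. Jain, J. Radhakrishnan, and P. Sen. A direct sum theorem in communication complexity via message compression. In *Proc. of 30th ICALP*, 2003.

[10] W.B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.

[11] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 30:457–474, 2000.

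[12] M. Liu, X. Pan, and Y. Yin. Randomized approximate nearest neighbor search with limited adaptivity. In *Proc. of 28th SPAA*, 2016. arXiv:1602.04421.

[13] P.B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 57:37–49, 1998.

[14] R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. In *Proc. of 51st FOCS*, 2010.

[15] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer, 2017.

[16] A. Samorodnitsky. On the entropy of a noisy function. *IEEE Trans. Inform. Theory*, 62:5446–5464, 2016.

[17] P. Sen and S. Venkatesh. Lower bounds for predecessor searching in the cell probe model. *J. Comput. Syst. Sci.*, 74:364–385, 2008.

[18] A. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inform. Theory*, 22:1–10, 1976.
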